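# DIRICHLET BOUNDARY CONTROL IN $L^2$ FOR THE BOUSSINESQ SYSTEM AND SHARP ESTIMATES FOR CONVECTION FIELDS IN THE ENERGY CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Very weak solutions of the convection-diffusion equation are studied on bounded $C^2$ domains in dimensions two and three. The convection field $b$ is solenoidal, tangent to the boundary, and only of class $L^2(0,T;H^1)$. For $q\ge 3/2$ the solution is estimated by the $L^q$-norm of its Dirichlet data, with a constant growing like $\|\nabla b\|_{L^2}^{1/q}$. The power $1/q$ is optimal, and in three dimensions no estimate in terms of the energy norm of $b$ holds for $q<3/2$. It follows that the Boussinesq system has global weak solutions for all boundary temperatures in $L^{3/2}$, and that its $L^2$ Dirichlet control problem is solvable, also for costs that are nonconvex in the velocity gradient. An optimality system is derived for smooth costs when the optimal velocity is a strong solution. This is automatic in two dimensions for initial velocities in $H^1$. Under an additional second order condition, a primal-dual active set method converges locally superlinearly.

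**Key words.** Dirichlet boundary control, Boussinesq system, very weak solution, divergence-free drift, primal-dual active set strategy

**AMS subject classifications.** 49J20, 49K20, 35Q35, 35K20, 49M15

## 1. Introduction.

This paper is concerned with steering a buoyancy driven flow by the temperature of the wall. Formally the problem reads

$$
\left\{\begin{array}{ll}
\min & J(v,y,u)\\
\text{subject to} & \partial_t v-\nu\Delta v+(v\cdot\nabla)v+\nabla\pi=y\,g,\quad \operatorname{div}v=0\quad\text{in }Q,\\
&\partial_t y-\kappa\Delta y+v\cdot\nabla y=f\quad\text{in }Q,\\
& v=0,\quad y=u,\quad u\le\psi\quad\text{on }\Sigma,\\
& v(0)=v_0,\quad y(0)=y_0\quad\text{in }\Omega.
\end{array}\right.\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded $C^2$ domain, $Q=(0,T)\times\Omega$, and $\Sigma=(0,T)\times\partial\Omega$. The constants $\nu,\kappa>0$ and the vector $g\in\mathbb R^n$ are fixed. The control space is $L^2(\Sigma)$.

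Kunisch and Vexler [15] developed the $L^2(\Sigma)$ approach for the temperature equation alone, with a prescribed convection field $b$ in place of $v$. They named the Boussinesq system, with nonconvex cost functionals, as their reason for including $b$. Their basic estimate,

$$\|y\|_{L^2(Q)}\le C(b)\,\|u\|_{L^2(\Sigma)}\qquad (f=0,\ y_0=0),\tag{1.2}$$

requires $b\in L^\infty(Q)$, and its proof gives a constant that is exponential in $\|b\|^2_{L^\infty(Q)}$. For (1.1) this is a serious obstacle. The velocity is only known to have finite energy, and the energy inequality bounds it linearly in terms of $y$. To close this loop for large controls one needs (1.2) with a constant that depends on the energy norm of $b$ alone and grows sublinearly.

Earlier treatments avoid the difficulty in several ways. Smooth boundary temperatures can be extended into the domain, as in Morimoto [20]. One may penalize derivatives of the control [18], or use a Robin condition, as Gong, Liang, Luo, and Ye [9] do; see also [4]. Roy [22] admits boundary data of low regularity, with a Neumann condition for the temperature. Rough Dirichlet data for the stationary system are treated in [1, 25]. For the linear equation, the Dirichlet problem with $L^q$ data was studied by Hofmann and Lewis [12] under scale-invariant conditions on the drift. In three dimensions the energy class is supercritical, and we refer to [2] for the interior theory of such drifts. We know of no earlier version of (1.2) for this class.

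We prove that, for solenoidal fields tangent to $\partial\Omega$,

$$\|y\|_{L^r(Q)}\le C\,(1+\|\nabla b\|_{L^2(Q)})^{1/q}\,\|u\|_{L^q(\Sigma)}\quad\text{if }\ q\ge\frac32,\quad r\le r_n(q):=\frac{2(n+2)}{3n}\,q,\tag{1.3}$$

except at the corner $(q,r)=(\frac32,\frac{n+2}{n})$, which we leave undecided. In particular (1.2) holds with square root growth. All three exponents in (1.3) are optimal. The power $1/q$ cannot be lowered, and if $q<3/2$ or $r>r_n(q)$ there is no polynomial bound. For $n=3$ there is then no bound at all, even among fields of arbitrarily small energy.

For the coupled system we obtain global weak solutions for every $u\in L^{3/2}(\Sigma)$. When $v_0$, $y_0$, and $f$ vanish, they satisfy

$$\|v(t)\|^2_{L^2(\Omega)}+\nu\int_0^t\!\!\int_\Omega|\nabla v|^2\le C_0\,(\kappa/\nu)^{1/2}\,(|g|\operatorname{diam}\Omega)^{3/2}\int_0^t\!\!\int_{\partial\Omega}|u|^{3/2},$$

where $C_0$ depends only on the shape of $\Omega$. The dissipation bound of Howard [13] and of Doering and Constantin [7] for a layer between isothermal plates has the same scaling. Here it holds in any $C^2$ container and for unbounded heating that varies arbitrarily in space and time.

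Optimal controls exist in both dimensions. The optimality system and the convergence of the primal-dual active set (PDAS) strategy need a smooth cost and a strong optimal velocity. For $n=3$ the latter is an assumption. The convergence result also needs a second order condition.

The main tool is an $L^3(\Sigma)$ estimate for the normal derivative of the adjoint state. It starts from a bound on second derivatives by means of the maximum principle, a device known in Rayleigh–Bénard convection; see Seis [23]. We combine it with Nash's drift-independent smoothing estimate [21]. Uniqueness rests on the commutator method of DiPerna and Lions [6], in the semigroup form of Ambrosio and Trevisan [3]. Our counterexamples are time-dependent branching flows. They are inspired by the steady flows with which Doering and Tobasco [8] and Kumar [14] studied the mean heat flux between two plates.

Section 2 contains the linear theory, and section 3 shows that it is sharp. In section 4 we solve the Boussinesq system and the control problem. Section 5 treats the PDAS strategy.

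## 2. On the convection-diffusion equation.

We consider

$$\partial_t y-\kappa\Delta y+b\cdot\nabla y=f\ \text{ in }Q,\qquad y=u\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega.\tag{2.1}$$

Throughout the paper $f\in L^2(Q)$ and $y_0\in L^2(\Omega)$. We write $L^s(Y)=L^s(0,T;Y)$, and likewise $H^1(Y)$ and $C(Y)$. Further, $Q_t=(0,t)\times\Omega$, $\Sigma_t=(0,t)\times\partial\Omega$, and $d_\Omega=\operatorname{diam}\Omega$. The norm and inner product of $L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$.

Constants $C_0$ depend only on $\Omega$ and are invariant under dilations of $\Omega$. In this section constants $C$ may depend on $\Omega$, $T$, $\kappa$, and the exponents, but never on $b$.

Let $H$ and $V$ be the closures of the smooth, compactly supported solenoidal fields in $L^2(\Omega)^n$ and $H^1_0(\Omega)^n$. Let $\Pi$ be the orthogonal projection onto $H$, and set $W=H\cap H^1(\Omega)^n$. Fields in $W$ are solenoidal, tangent to $\partial\Omega$, and of mean zero, so that $\|b\|\le C_0d_\Omega\|\nabla b\|$. By regularity for the Neumann problem [10, Chapter 2], $\Pi$ is bounded on $W^{1,s}(\Omega)^n$ for $1<s<\infty$. Hence the bounded fields in $L^2(W)$ are dense in $L^2(W)$.

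Put $L_b\varphi=-\partial_t\varphi-\kappa\Delta\varphi-b\cdot\nabla\varphi$ and

$$P=\{\varphi\in L^2(H^2(\Omega)\cap H^1_0(\Omega))\cap H^1(L^2(\Omega)):\varphi(T)=0\}.$$

Let $P_\infty$ consist of those $\varphi\in P$ for which $\partial_t\varphi$, $\nabla\varphi$, and $\Delta\varphi$ are bounded. Expansion in Dirichlet eigenfunctions shows that $P_\infty$ is dense in $P$. A function $y$ with $y$ and $yb$ integrable on $Q$ is a *very weak solution* of (2.1) if

$$\int_Q y\,L_b\varphi=\int_Q f\varphi+(y_0,\varphi(0))-\kappa\int_\Sigma u\,\partial_n\varphi\qquad\text{for all }\varphi\in P_\infty.\tag{2.2}$$

For bounded $b$ and $y\in L^2(Q)$ this is the notion used in [15].

**THEOREM 2.1.** *Let $b\in L^2(W)$. For every $u\in L^2(\Sigma)$, problem (2.1) has exactly one very weak solution $y=y(b,u)$ in $L^2(Q)$, and*

$$\|y\|_{L^2(Q)}\le C\big(\|y_0\|+\|f\|_{L^2(Q)}+(1+\|\nabla b\|_{L^2(Q)})^{1/2}\|u\|_{L^2(\Sigma)}\big).\tag{2.3}$$

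*Let $S_bu$ denote the solution for $f=0$ and $y_0=0$. Suppose that $\frac32\le q<\infty$ and $1\le r\le r_n(q)$, with $r<r_n(q)$ if $q=\frac32$. Then for $u\in L^2(\Sigma)\cap L^q(\Sigma)$*

$$\|S_bu\|_{L^r(Q)}\le C(1+\|\nabla b\|_{L^2(Q)})^{1/q}\|u\|_{L^q(\Sigma)}.\tag{2.4}$$

The proof uses two lemmas. We write $Db=\frac12(\nabla b+\nabla b^{T})$.

**LEMMA 2.2.** *For $p,\varphi\in H^2(\Omega)\cap H^1_0(\Omega)$ and $b\in W$,*

$$\|\nabla p\|^2_{L^4(\Omega)}\le C_0\|p\|_{L^\infty(\Omega)}\|\Delta p\|,\qquad \|\partial_np\|^3_{L^3(\partial\Omega)}\le C_0\|p\|_{L^\infty(\Omega)}\|\Delta p\|^2,\tag{2.5}$$

$$(b\cdot\nabla p,\Delta\varphi)+(b\cdot\nabla\varphi,\Delta p)=-2\int_\Omega Db\,\nabla p\cdot\nabla\varphi .\tag{2.6}$$

*Proof.* Integration by parts gives

$$\int_\Omega|\nabla p|^4=-\int_\Omega p\operatorname{div}(|\nabla p|^2\nabla p)\le C\|p\|_{L^\infty(\Omega)}\|\nabla p\|^2_{L^4(\Omega)}\|p\|_{H^2(\Omega)}.$$

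The trace inequality in $W^{1,1}(\Omega)$, applied to $|\nabla p|^3$, gives

$$\int_{\partial\Omega}|\nabla p|^3\le C\int_\Omega|\nabla p|^2(|\nabla p|+|\nabla^2p|)\le C\|\nabla p\|^2_{L^4(\Omega)}\|p\|_{H^2(\Omega)}.$$

Since $\|p\|_{H^2(\Omega)}\le C\|\Delta p\|$, we obtain (2.5). Both inequalities are homogeneous under dilations.

The field $(b\cdot\nabla p)\nabla\varphi+(b\cdot\nabla\varphi)\nabla p-(\nabla p\cdot\nabla\varphi)\,b$ belongs to $W^{1,1}(\Omega)^n$. Its normal trace vanishes, because $b$ is tangent to the boundary while $\nabla p$ and $\nabla\varphi$ are normal to it. Its divergence is
$$(b\cdot\nabla p)\Delta\varphi+(b\cdot\nabla\varphi)\Delta p+2Db\,\nabla p\cdot\nabla\varphi,$$
and (2.6) follows. ∎

For bounded $b$, the operator $L_b:P\to L^2(Q)$ is an isomorphism and the maximum principle holds [17].

**LEMMA 2.3.** *Let $b\in L^2(W)$ be bounded, $F\in L^\infty(Q)$, and $p=L_b^{-1}F$. Then*

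$$\kappa^2\|\partial_np\|^3_{L^3(\Sigma)}\le C_0\|p\|_{L^\infty(Q)}\big(\|p\|_{L^\infty(Q)}\|\nabla b\|_{L^2(Q)}+\|F\|_{L^2(Q)}\big)^2.\tag{2.7}$$

*If $|F|\le\chi_D$ for a measurable set $D\subset Q$, then $\|p\|_{L^\infty(Q)}\le C|D|^{2/(n+2)}$.*

*Proof.* Multiply $L_bp=F$ by $-\Delta p$. By (2.6) and the first inequality in (2.5),

$$
\begin{aligned}
\tfrac12\|\nabla p(0)\|^2+\kappa\|\Delta p\|^2_{L^2(Q)}&=\int_Q\big(Db\,\nabla p\cdot\nabla p-F\Delta p\big)\\
&\le\big(C_0\|p\|_{L^\infty(Q)}\|\nabla b\|_{L^2(Q)}+\|F\|_{L^2(Q)}\big)\|\Delta p\|_{L^2(Q)}.
\end{aligned}
$$

The second inequality in (2.5), integrated in time, now yields (2.7).

Let $U(t,s)$, $t<s$, be the solution operators of the homogeneous backward equation. They are contractions in $L^1(\Omega)$ and in $L^\infty(\Omega)$, and $b$ does not appear in the energy identity. Following [21], we insert into that identity the inequality $\|w\|^{2+4/n}\le C\|\nabla w\|^2\|w\|_{L^1(\Omega)}^{4/n}$ for $w\in H^1_0(\Omega)$. This gives $\|U(t,s)\|_{L^1\to L^2}\le C(s-t)^{-n/4}$.

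The adjoint operators obey the same bound, so $\|U(t,s)\|_{L^1\to L^\infty}\le C(s-t)^{-n/2}$. Splitting $p(t)=\int_t^TU(t,s)F(s)\,ds$ at $s=t+\tau$, we find $|p|\le\tau+C\tau^{-n/2}|D|$. Take $\tau=|D|^{2/(n+2)}$. ∎

*Proof of Theorem 2.1. Step 1: bounded fields.* For bounded $b$ there is a unique $y\in L^2(Q)$ satisfying (2.2) for all $\varphi\in P$. Since $\|\varphi\|_{C(L^2(\Omega))}\le\sqrt T\|L_b\varphi\|_{L^2(Q)}$, the contribution of $f$ and $y_0$ is bounded as in (2.3). The remaining part satisfies

$$\int_QF\,S_bu=-\kappa\int_\Sigma u\,\partial_np,\qquad p=L_b^{-1}F.\tag{2.8}$$

If $F\ge0$, then $p\ge0$ and $\partial_np\le0$. Integrating the equation for $p$ gives $\kappa\|\partial_np\|_{L^1(\Sigma)}\le\int_QF$. Hence

$$\|S_bu\|_{L^\infty(Q)}\le\|u\|_{L^\infty(\Sigma)}.\tag{2.9}$$

Next choose $F=\chi_D\operatorname{sign}(S_bu)$. Then $\|F\|_{L^2(Q)}\le|D|^{1/2}\le C|D|^{2/(n+2)}$. Lemma 2.3 and (2.8) give

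$$\int_D|S_bu|\le C|D|^{2/(n+2)}(1+\|\nabla b\|_{L^2(Q)})^{2/3}\|u\|_{L^{3/2}(\Sigma)}.\tag{2.10}$$

Thus $S_b$ maps $L^{3/2}(\Sigma)$ to the Lorentz space $L^{(n+2)/n,\infty}(Q)$. This proves (2.4) for $q=3/2$.

For $q>3/2$ we interpolate between (2.10) and (2.9) by the real method [5, Chapter 5], giving (2.10) the weight $3/(2q)$. It follows that $S_b:L^q(\Sigma)\to L^{r_n(q),q}(Q)$ has norm at most $C(1+\|\nabla b\|_{L^2(Q)})^{1/q}$. Since $q\le r_n(q)$, the target space embeds in $L^{r_n(q)}(Q)$. This proves (2.4), and (2.3) follows because $r_n(2)>2$.

*Step 2: existence.* Let bounded fields $b_k$ converge to $b$ in $L^2(W)$. By Step 1 a subsequence of the corresponding solutions converges weakly in $L^2(Q)$. The limit satisfies (2.2), and the estimates persist.

*Step 3: uniqueness.* Let $y\in L^2(Q)$ satisfy (2.2) with zero data. Let $E_s$ be the semigroup generated by the Dirichlet Laplacian. For $0<s\le1$ it maps $L^2(\Omega)$ into $W^{1,\infty}(\Omega)$, and

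$$\|\nabla E_s\varphi\|\le s^{-1/2}\|\varphi\|,\qquad\|\nabla E_s\varphi\|_{L^\infty(\Omega)}\le Cs^{-1/2}\|\varphi\|_{L^\infty(\Omega)};$$

see [19, Chapter 3]. For $a\in W$ and $w\in L^2(\Omega)$ define $R_\varepsilon(a,w)\in L^2(\Omega)$ by

$$(R_\varepsilon(a,w),\varphi)=(w,a\cdot\nabla E_\varepsilon\varphi)+(a\cdot\nabla E_\varepsilon w,\varphi).$$

Test (2.2) with $\zeta(t)E_\varepsilon\varphi$, where $\zeta\in C^1([0,T])$ and $\zeta(T)=0$. We find that $y_\varepsilon=E_\varepsilon y$ belongs to $W^{1,1}(0,T;L^2(\Omega))$ and solves

$$\partial_ty_\varepsilon-\kappa\Delta y_\varepsilon+b\cdot\nabla y_\varepsilon=R_\varepsilon(b,y),\qquad y_\varepsilon|_\Sigma=0,\qquad y_\varepsilon(0)=0.$$

Multiplying by $y_\varepsilon(y_\varepsilon^2+\delta^2)^{-1/2}$ and letting $\delta\to0$, we obtain

$$\|y_\varepsilon(t)\|_{L^1(\Omega)}\le\|R_\varepsilon(b,y)\|_{L^1(Q)}.\tag{2.11}$$

To estimate the right-hand side, let $\varphi\in C_c^\infty(\Omega)$ and put $\Theta(s)=(E_sw,a\cdot\nabla E_{\varepsilon-s}\varphi)$. This function is continuous on $[0,\varepsilon]$, and $(R_\varepsilon(a,w),\varphi)=\Theta(0)-\Theta(\varepsilon)$. For $0<s<\varepsilon$, an integration by parts and (2.6) give

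$$\Theta'(s)=-2\int_\Omega Da\,\nabla E_sw\cdot\nabla E_{\varepsilon-s}\varphi .$$

Therefore

$$\|R_\varepsilon(a,w)\|_{L^1(\Omega)}\le C\|\nabla a\|\int_0^\varepsilon\frac{\|\nabla E_sw\|}{\sqrt{\varepsilon-s}}\,ds\le C\|\nabla a\|\,\|w\|.$$

If $w\in H^1_0(\Omega)$, the integral is at most $2\sqrt\varepsilon\,\|\nabla w\|$. By density, $R_\varepsilon(a,w)\to0$ in $L^1(\Omega)$ for every $w\in L^2(\Omega)$. Since $\|\nabla b(t)\|\,\|y(t)\|$ is integrable, the right-hand side of (2.11) tends to zero by dominated convergence. Thus $y=0$. ∎

By (2.4), the map $u\mapsto y(b,u)$ extends continuously from $L^2(\Sigma)$ to $L^{3/2}(\Sigma)$, with values in $L^{3/2}(Q)$. We keep the notation $y(b,u)$. If also $b\in L^3(Q)^n$, the extension satisfies (2.2).

**COROLLARY 2.4.** *Let $b_k$ be bounded in $L^2(W)$ and converge to $b$ in $L^2(Q)^n$.*

(a) *If $u_k\rightharpoonup u$ in $L^2(\Sigma)$, then $y(b_k,u_k)\rightharpoonup y(b,u)$ in $L^2(Q)$.*

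(b) *If $u_k\to u$ in $L^{3/2}(\Sigma)$, then $y(b_k,u_k)\rightharpoonup y(b,u)$ in $L^{3/2}(Q)$.*

*Proof.* In (a) the solutions are bounded by (2.3), every weak limit satisfies (2.2), and uniqueness applies. For (b), approximate $u$ by a fixed element of $L^2(\Sigma)$. Then use (a) and the uniform bound (2.4). ∎

The next estimate concerns the work done by the buoyancy force.

**PROPOSITION 2.5.** *Let $b\in L^2(W)\cap L^3(Q)^n$, $u\in L^{3/2}(\Sigma)$, and $y=y(b,u)$. For $0<t\le T$,*

$$\Big|\int_{Q_t}y\,g\cdot b\Big|\le|g|d_\Omega\Big(\|y_0\|_{L^1(\Omega)}+\|f\|_{L^1(Q_t)}+C_0\kappa^{1/3}\|u\|_{L^{3/2}(\Sigma_t)}\|\nabla b\|^{2/3}_{L^2(Q_t)}\Big).$$

*Proof.* By approximation, first of $u$ and then of $b$, we may assume that $u\in L^2(\Sigma)$ and that $b$ is bounded. Let $p=L_b^{-1}(\chi_{Q_t}\,g\cdot b)$, which vanishes after time $t$.

On $Q_t$ we have $L_b(p+g\cdot x)=0$, and $p+g\cdot x$ has the lateral and terminal values $g\cdot x$. The maximum principle gives $|p|\le|g|d_\Omega$. Moreover $\|g\cdot b\|_{L^2(Q_t)}\le C_0|g|d_\Omega\|\nabla b\|_{L^2(Q_t)}$. Hence (2.7), applied on $(0,t)$, yields

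$$\kappa\|\partial_np\|_{L^3(\Sigma_t)}\le C_0\kappa^{1/3}|g|d_\Omega\|\nabla b\|^{2/3}_{L^2(Q_t)}.$$

It remains to take $\varphi=p$ in (2.2), which is allowed by Step 1. ∎

## 3. Sharpness of the exponents.

For $1\le q,r<\infty$ and $R>0$, let $K_{q,r}(R)$ be the supremum of $\|S_bu\|_{L^r(Q)}$ over all bounded $u$ with $\|u\|_{L^q(\Sigma)}\le1$ and all bounded $b\in L^2(V)$ with

$$\mathcal E(b):=\|b\|^2_{L^\infty(H)}+\|\nabla b\|^2_{L^2(Q)}\le R^2.$$

These fields satisfy the no-slip condition and are controlled in the full energy norm. In the range of Theorem 2.1 we have $K_{q,r}(R)\le C(1+R)^{1/q}$.

**THEOREM 3.1.** *The following hold for every bounded $C^2$ domain and all $T,\kappa>0$.*

(a) *If $K_{q,r}(R)\le C(1+R)^\alpha$ for all $R$, with $\alpha\ge0$, then $\alpha\ge1/q$.*

(b) *Let $n=3$. If $q<3/2$ or $r>r_3(q)$, then $K_{q,r}(R)=\infty$ for every $R>0$.*

(c) *Let $n=2$. If $r>r_2(q)$, then $K_{q,r}(R)=\infty$ for every $R>0$. If $q<3/2$, then $K_{q,r}(R)\ge e^{cR^2}$ for some $c>0$ and all large $R$.*

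*Proof.* We use (2.8) and construct fields for which the adjoint state has a large normal derivative. After reversing time and the sign of $b$, the adjoint equation becomes

$$\partial_sp-\kappa\Delta p+b\cdot\nabla p=F,\qquad p|_\Sigma=0,\qquad p(0)=0.$$

We shall take $F\ge0$ bounded. Then $p\ge0$, and $\nabla p$ is continuous up to the boundary [17]. The flow will break a ball on which $p$ is positive into smaller balls, carry these toward the wall, and repeat the process. Constants $c,C$ are independent of the parameters $m,N,J,h_0$ introduced below, whereas $C_m$ may depend on $m$.

*Step 1: comparison on a moving ball.* Let $\Phi$ be the first Dirichlet eigenfunction of the unit ball, with $\Phi(0)=1$ and eigenvalue $\mu$. It is radial and decreasing, and we extend it by zero. Put $\Phi_{z,\rho}(x)=\Phi((x-z)/\rho)$. Suppose that $b(s,\cdot)=z'(s)$ on $B_\rho(z(s))\subset\Omega$ for $s_1<s<s_2$. In the moving frame, $p$ is a nonnegative supersolution of the heat equation. Hence, for $\vartheta\ge0$,

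$$p(s_1)\ge\vartheta\,\Phi_{z(s_1),\rho}\quad\Longrightarrow\quad p(s_2)\ge\vartheta\,e^{-\kappa\mu(s_2-s_1)/\rho^2}\Phi_{z(s_2),\rho}.\tag{3.1}$$

*Step 2: the field.* Choose coordinates in which $\Omega$ is given near $0\in\partial\Omega$ by $x_n>\omega(x')$, with $|\nabla\omega|\le1/20$. A *cell* of size $h$, with base $a\in\mathbb R^{n-1}$ and initial time $s_0$, is the set

$$(s_0,s_0+h^2)\times\{x:\ |x'-a|<2h,\ \omega(x')<x_n<\omega(a)+5h\}.$$

Its *center* is $z(a,h)=(a,\omega(a)+3h)$.

Fix $m=16M$ with $M\in\mathbb N$, and a set of $N\ge1$ indices $(i,l)\in\{1,\dots,M\}^{n-1}\times\{1,\dots,M\}$. A cell has one child for each of these indices. The child $(i,l)$ has size $\delta=h/m$, base $a_i=a+4\delta i$, and initial time $s_0+(2l-1)\delta^2$. The children are disjoint and lie in their parent. We call $(s_0+2(l-1)\delta^2,\,s_0+2l\delta^2)$ the $l$th *stage* of the parent. The child $(i,l)$ occupies its second half.

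Fix a solenoidal field $\Psi\in C_c^\infty(B_2(0))^n$ with $\Psi=e_n$ on $B_1(0)$. Put

$$x_{il}=z(a,h)+4\delta\,(i,l)\in B_{h/2}(z(a,h)).$$

During the first half of stage $l$, let $z_{il}(s)$ descend vertically from $x_{il}$ to $z(a_i,\delta)$ at constant speed $\sigma_{il}$. Then $\sigma_{il}\le4m/\delta$. On this time interval the parent carries the field

$$-\sigma_{il}\,\Psi\big((x-z_{il}(s))/\delta\big).$$

It is supported in the column $|x'-a_i|<2\delta$, and its energy $\mathcal E$ is at most $Cm^2\delta^{n-2}$. The $N$ fields of a cell have disjoint supports, up to null sets. They are supported in the cell and vanish on its children.

Start with the cell of base $0$, size $h_0$, and initial time $h_0^2$. Here $h_0\le h_*$, with $h_*$ small depending only on $\Omega$ and $T$. Form $J\ge0$ generations of descendants. Let $b$ be the sum of the fields carried by generations $0,\dots,J-1$. Then $b\in L^2(V)$ is bounded, and

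$$\mathcal E(b)\le C_m\,h_0^{n-2}\sum_{j=1}^J(Nm^{2-n})^j.\tag{3.2}$$

Inside a cell, only its own fields and those of its descendants are present. The time intervals of two cells of one generation are equal or disjoint. Consequently $b$ vanishes on all of $\Omega$ during the time interval of each cell of generation $J$.

*Step 3: propagation of a lower bound.* Suppose that $p\ge\vartheta\,\Phi_{z(a,h),h}$ at the initial time of a cell of generation less than $J$. We claim that every child satisfies the corresponding inequality with $\gamma\vartheta$ in place of $\vartheta$, where

$$\gamma=\Phi(\tfrac58e_n)\,e^{-2\kappa\mu}.$$

It is essential that $\gamma$ does not depend on $m$.

Fix $(i,l)$. At time $s_0$ we have $p\ge\vartheta\,\Phi(\frac58e_n)$ on $B_{h/8}(x_{il})$. During a stage $l'<l$, the field inside the cell vanishes above the height $\omega(a)+3h+4\delta l'+2\delta$. In particular it vanishes on the ball about $x_{il}$ of radius $2\delta(l-l')\le h/8$.

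Apply (3.1) on these stationary balls for $l'=1,\dots,l-1$. Then apply it on $B_\delta(z_{il}(s))$ during the first half of stage $l$. The successive applications fit together because $\Phi_{z,\rho}$ decreases when $\rho$ decreases. The sum of the quotients $(s_2-s_1)/\rho^2$ is at most $\sum_{k\ge1}\frac1{2k^2}+1<2$. This proves the claim.

Take $F=h_0^{-2}\Phi_{z(0,h_0),h_0}$ for $s<h_0^2$, and $F=0$ afterwards. By comparison, $p(h_0^2)\ge e^{-\kappa\mu}\Phi_{z(0,h_0),h_0}$. Thus each of the $N^J$ cells of size $h_J=h_0m^{-J}$ starts with $p\ge c\gamma^J\Phi_{z(a,h_J),h_J}$.

*Step 4: the normal derivative.* Consider one of these cells, and a boundary point $\xi=(\xi',\omega(\xi'))$ with $|\xi'-a|<h_J/4$. The ball of radius $3h_J$ touching $\partial\Omega$ from inside at $\xi$ lies in $\Omega$. Its center is within $h_J/2$ of $z(a,h_J)$. At time $s_0$ we therefore have $p\ge c\gamma^J$ on the concentric ball of radius $h_J/4$.

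Compare $p$ with the solution of the heat equation in the larger ball. Hopf's lemma and scaling give

$$-\partial_np(s,\xi)\ge c\,\gamma^Jh_J^{-1}\qquad\text{for }s_0+\tfrac12h_J^2<s<s_0+h_J^2.$$

We have found $N^J$ disjoint patches of $\Sigma$, each of measure comparable to $h_J^{n+1}$. Let $u$ be the characteristic function of their union. By (2.8),
$$\int_QF\,S_bu\ge c\gamma^JN^Jh_J^n.$$
With $r'$ conjugate to $r$ we have $\|F\|_{L^{r'}(Q)}\le Ch_0^{n-(n+2)/r}$. Hence

$$\frac{\|S_bu\|_{L^r(Q)}}{\|u\|_{L^q(\Sigma)}}\ge c\,h_0^{\tau}\Big(\gamma\,N^{1-\frac1q}\,m^{\frac{n+1}q-n}\Big)^J,\qquad\tau=\frac{n+2}r-\frac{n+1}q.\tag{3.3}$$

*Step 5: choice of the parameters.* For (a) take $N=M^n$ and $h_0=h_*$. Then $\mathcal E(b)\le C_mm^{2J}$, and the bracket in (3.3) is at least $16^{-n}\gamma m^{1/q}$. Letting $J\to\infty$ gives $m^\alpha\ge16^{-n}\gamma m^{1/q}$. Letting $m\to\infty$ gives $\alpha\ge1/q$.

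For (b), suppose first that $r>10q/9$. Take $N=M^3$ and $h_0=m^{-2J}/J$. Then $\mathcal E(b)\le C_m/J$, and the right-hand side of (3.3) is at least

$$c\,J^{-\tau}\big(16^{-3}\gamma\,m^{\frac9q-\frac{10}r}\big)^J.$$

If instead $q<3/2$, take $N=M$ and $h_0=1/J$. Again $\mathcal E(b)\le C_m/J$, and we obtain the lower bound
$$c\,J^{-\tau}\big(16^{-1}\gamma\,m^{\frac3q-2}\big)^J.$$
In either case fix $m$ so large that the bracket exceeds $1$, and let $J\to\infty$.

For (c), if $r>4q/3$ then $\tau<0$, and it suffices to take $J=0$ and $h_0\to0$. If $q<3/2$, take $N=1$, $h_0=h_*$, and $m$ with $\gamma m^{3/q-2}\ge2$. Then $\mathcal E(b)\le C_mJ$, while the quotient in (3.3) is at least $c\,2^J$. ∎

*Remark* 3.1. Theorem 3.1 concerns prescribed convection fields. We do not claim that the coupled system fails to be solvable for $q<3/2$.

## 4. The Boussinesq system and the optimal control problem.

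Let $v_0\in H$, let $A$ be the Stokes operator, and let $B(v,z)\in V^*$ be given by $\langle B(v,z),w\rangle=\int_\Omega(v\cdot\nabla)z\cdot w$. Standard facts about these objects are taken from [24].

For $u\in L^{3/2}(\Sigma)$, a *weak solution* of the state system in (1.1) is a pair $(v,y)$ with the following properties. The velocity $v$ belongs to $L^2(V)$ and is weakly continuous on $[0,T]$ with values in $H$. Further,

$$\partial_tv+\nu Av+B(v,v)=yg\ \text{ in }V^*,\qquad v(0)=v_0,\qquad y=y(v,u),\tag{4.1}$$

and, for all $t\in[0,T]$,

$$\tfrac12\|v(t)\|^2+\nu\|\nabla v\|^2_{L^2(Q_t)}\le\tfrac12\|v_0\|^2+\int_{Q_t}y\,g\cdot v.\tag{4.2}$$

Since $v\in L^{10/3}(Q)^n$, the last integral is finite and $y$ satisfies (2.2) with $b=v$. We call the solution *strong* if $v$ belongs to

$$X=L^2(H^2(\Omega)^n\cap V)\cap H^1(H)\hookrightarrow C(V)\cap L^2(L^\infty(\Omega)^n).$$

### 4.1. The state system.

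**THEOREM 4.1.** *For every $v_0\in H$ and $u\in L^{3/2}(\Sigma)$ there exists a weak solution. Every weak solution satisfies, for all $t\le T$,*

$$
\begin{aligned}
\|v(t)\|^2+\nu\|\nabla v\|^2_{L^2(Q_t)}\le{}&\|v_0\|^2+2|g|d_\Omega\big(\|y_0\|_{L^1(\Omega)}+\|f\|_{L^1(Q_t)}\big)\\
&+C_0(\kappa/\nu)^{1/2}(|g|d_\Omega)^{3/2}\int_{\Sigma_t}|u|^{3/2}.
\end{aligned}\tag{4.3}
$$

*Proof.* Estimate (4.3) follows from (4.2), Proposition 2.5, and Young's inequality in the form $a\xi^{2/3}\le\frac\nu2\xi^2+C_0\nu^{-1/2}a^{3/2}$.

For existence choose $u_k\in L^2(\Sigma)$ with $u_k\to u$ in $L^{3/2}(\Sigma)$. Let $V_k$ be spanned by the first $k$ eigenfunctions of $A$. For $b\in L^2(V_k)$, let $\Lambda b$ be the Galerkin solution in $V_k$ of the Navier–Stokes equations with force $y(b,u_k)g$ and projected initial value $v_0$. By the energy identity and (2.3),

$$\|\Lambda b\|_{L^\infty(H)\cap L^2(V)}\le C_k(1+\|b\|_{L^2(V)})^{1/2}.$$

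Hence $\Lambda$ maps a large closed ball of $L^2(V_k)$ into itself. The image is bounded in $H^1(V_k)$ and thus relatively compact. Continuity of $\Lambda$ follows from this compactness, Corollary 2.4(a), and uniqueness for the Galerkin system. Schauder's theorem provides a fixed point $v_k$. Put $y_k=y(v_k,u_k)$.

The pair $(v_k,y_k)$ satisfies (4.2), and hence (4.3) with $u_k$. So $v_k$ is bounded in $L^\infty(H)\cap L^2(V)$. By Theorem 2.1, $y_k$ is bounded in $L^{3/2}(Q)$. Consequently $\partial_tv_k$ is bounded in $L^{4/3}(V^*)$.

Along a subsequence, $v_k\rightharpoonup v$ in $L^2(V)$, $v_k\to v$ in $L^3(Q)^n$, and $v_k(t)\rightharpoonup v(t)$ in $H$ for all $t$. Corollary 2.4(b) gives $y_k\rightharpoonup y(v,u)$ in $L^{3/2}(Q)$. We can therefore pass to the limit in the Galerkin equations and in (4.2). ∎

The following lemma gives uniqueness of strong solutions and their smooth dependence on $u$. For $z\in X$ and $\varphi\in P$ we have

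$$\|z\cdot\nabla\varphi\|_{L^2(Q_t)}\le\|z\|_{L^5(Q_t)}\|\nabla\varphi\|_{L^{10/3}(Q)}\le C\|z\|_{L^5(Q_t)}\|\varphi\|_P.\tag{4.4}$$

Set $Z=L^2(H)\times V\times P^*$.

**LEMMA 4.2.** *For $v_1,v_2\in X$ and $y\in L^2(Q)$, the map*

$$(z,\eta)\mapsto\Big(\partial_tz+\nu Az+B(v_1,z)+B(z,v_2)-\Pi(\eta g),\ \ z(0),\ \ \varphi\mapsto\int_Q(\eta L_{v_1}\varphi-y\,z\cdot\nabla\varphi)\Big)$$

*is an isomorphism from $X\times L^2(Q)$ onto $Z$.*

*Proof.* We have $\|v_1\cdot\nabla\varphi\|\le C\|v_1\|_{H^2(\Omega)}\|\nabla\varphi\|$ and

$$\|B(v_1,z)+B(z,v_2)\|\le C(\|v_1\|_{H^2(\Omega)}+\|v_2\|_{H^2(\Omega)})\|\nabla z\|.$$

Test with $-\Delta\varphi$ and $Az$, respectively, and use Gronwall's lemma in a Galerkin scheme. This shows that $L_{v_1}:P\to L^2(Q)$ is an isomorphism. It also shows that, for given $\eta$ and given data in $Z$, the first two components determine a unique $z\in X$.

The third component then becomes an equation $\eta=K\eta+\eta_0$ in $L^2(Q)$, where $\eta_0$ depends only on the data. Here $K$ is defined by $\int_QK\eta\,L_{v_1}\varphi=\int_Qy\,z\cdot\nabla\varphi$, with $z$ generated by $\eta$ and zero data. This $z$ satisfies $\|z(s)\|_V\le C\|\eta\|_{L^2(Q_s)}$.

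Choose $\varphi=L_{v_1}^{-1}(\chi_{Q_t}K\eta)$, which vanishes after time $t$. By (4.4),

$$\|K\eta\|^5_{L^2(Q_t)}\le C\|z\|^5_{L^5(Q_t)}\le C\int_0^t\|\eta\|^5_{L^2(Q_s)}\,ds.$$

Iterating, the operator norm of $K^j$ is at most $((CT)^j/j!)^{1/5}$. Hence $I-K$ is invertible. ∎

**COROLLARY 4.3.** *Let $v_0\in V$ and $u\in L^2(\Sigma)$. There is at most one strong solution. If $n=2$, every weak solution is strong, and hence the weak solution is unique.*

*Proof.* Let $(v_1,y_1)$ and $(v_2,y_2)$ be strong solutions. By (4.4), identity (2.2) extends to all $\varphi\in P$. The difference of the solutions then lies in the kernel of the map in Lemma 4.2, with $y=y_2$. If $n=2$, then $yg\in L^2(Q)^2$ implies $v\in X$ by [24, Chapter III, Theorems 3.2 and 3.10]. ∎

### 4.2. Existence of optimal controls.

The precise form of (1.1) is

$$
\text{(P)}\qquad\begin{cases}
\min\quad J(v,y,u)=G(y)+\displaystyle\int_Q\ell(t,x,v,\nabla v)+\frac\beta2\|u\|^2_{L^2(\Sigma)}\\[1ex]
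\text{over all }u\in L^2(\Sigma)\text{ with }u\le\psi\text{ and all associated weak solutions }(v,y).
\end{cases}
$$

We assume that $\beta>0$, that $\psi\in L^2(\Sigma)$, and that $G:L^2(Q)\to\mathbb R$ is bounded below and weakly lower semicontinuous. The integrand $\ell$ is a Carathéodory function with
$$0\le\ell(t,x,\xi,\Xi)\le\ell_0(t,x)+C(|\xi|^2+|\Xi|^2),\qquad \ell_0\in L^1(Q).$$
No convexity of $\ell$ is required.

**THEOREM 4.4.** *For $n\in\{2,3\}$ and $v_0\in H$, problem* (P) *has a solution.*

*Proof.* By Theorem 4.1 there is a minimizing sequence $(v_k,y_k,u_k)$. The controls are bounded in $L^2(\Sigma)$. By (4.3) and (2.3), $v_k$ is bounded in $L^\infty(H)\cap L^2(V)$ and $y_k$ in $L^2(Q)$. Argue as in Theorem 4.1, now with Corollary 2.4(a). A subsequence converges weakly to an admissible triple $(v,y,u)$, and $v_k\to v$ in $L^2(H)$.

It remains to treat $\ell$. Put $h_k=\Pi(y_kg)-B(v_k,v_k)$. Since $D(A^{1/4})=[H,V]_{1/2}\hookrightarrow L^3(\Omega)^n$, we have

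$$\|A^{-1/4}h_k\|\le C(\|y_k\|+\|\nabla v_k\|^2),$$

and the right-hand side is bounded in $L^1(0,T)$. The variation of constants formula gives

$$\|A^{5/8}v_k(t)\|\le Ct^{-5/8}\|v_0\|+C\int_0^t(t-s)^{-7/8}\|A^{-1/4}h_k(s)\|\,ds.$$

Thus $A^{5/8}v_k$ is bounded in $L^1(H)$. From $\|A^{1/2}w\|\le\|A^{5/8}w\|^{4/5}\|w\|^{1/5}$ and Hölder's inequality, $v_k$ is a Cauchy sequence in $L^1(V)$.

Along a further subsequence, $(v_k,\nabla v_k)\to(v,\nabla v)$ almost everywhere. Fatou's lemma for $\ell$ and weak lower semicontinuity of the other two terms give $J(v,y,u)\le\liminf J(v_k,y_k,u_k)$. ∎

### 4.3. The optimality system.

From now on we impose the following hypothesis.

**(H)** The initial velocity $v_0$ belongs to $V$. The functionals $G$ and $G_1(v)=\int_Q\ell(t,x,v,\nabla v)$ are of class $C^2$ on $L^2(Q)$ and $X$, respectively. The triple $(v^*,y^*,u^*)$ solves (P), and $v^*\in X$.

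For $n=2$ the requirement $v^*\in X$ follows from Corollary 4.3.

*Remark* 4.1. Quadratic tracking and vorticity functionals have the required smoothness. For $n=2$, so do the nonconvex vortex functionals $\ell=h(\det\nabla v)$ of the type studied in [16], where $h\ge0$ is $C^2$ with bounded first and second derivatives. Indeed $X\hookrightarrow L^4(W^{1,4}(\Omega)^2)$, and the second derivatives of $h\circ\det$ grow at most quadratically.

We also need that

$$\partial_n:P\to L^{8/3}(\Sigma)\quad\text{is bounded}.\tag{4.5}$$

This is contained in [15, Theorem 3.2]. It also follows from the trace inequality for $|\nabla p|^{8/3}$ and the bound $\|\nabla p\|_{L^{10/3}(Q)}\le C\|p\|_P$.

**THEOREM 4.5.** *Assume* (H). *Every $u$ in an $L^2(\Sigma)$-neighborhood of $u^*$ has a strong solution $(v,y)=(v(u),y(u))$, which depends analytically on $u$. There are adjoint states $w(u)\in L^2(H)$ and $p(u)\in P$, of class $C^1$ in $u$, such that*

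$$
\begin{cases}
-\partial_tp-\kappa\Delta p-v\cdot\nabla p=g\cdot w-G'(y)\quad\text{in }Q,\\[1ex]
\displaystyle\int_0^T\big(\partial_tz+\nu Az+B(v,z)+B(z,v),\,w\big)\,dt=\int_Qy\,z\cdot\nabla p-G_1'(v)z
\end{cases}\tag{4.6}
$$

*for all $z\in X$ with $z(0)=0$. The reduced cost $j(u)=J(v(u),y(u),u)$ is of class $C^2$, with $j'(u)=\beta u+\kappa\,\partial_np(u)$. Moreover,*

$$u^*=\min\Big(\psi,-\frac\kappa\beta\,\partial_np(u^*)\Big),\tag{4.7}$$

*and $\lambda^*=-j'(u^*)\in L^2(\Sigma)$ satisfies $\lambda^*\ge0$ and $\lambda^*(u^*-\psi)=0$.*

*Proof.* Define $e:X\times L^2(Q)\times L^2(\Sigma)\to Z$ by its three components

$$\partial_tv+\nu Av+B(v,v)-\Pi(yg),\qquad v(0)-v_0,$$

$$\varphi\mapsto\int_Q(yL_v\varphi-f\varphi)-(y_0,\varphi(0))+\kappa\int_\Sigma u\,\partial_n\varphi .$$

By (4.4), $e$ is a continuous polynomial of degree two. Its zeros are exactly the strong solutions. Its derivative $e_{(v,y)}$ is the isomorphism of Lemma 4.2 with $v_1=v_2=v$. The implicit function theorem gives the first assertion.

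Now set

$$(w,w_0,p)=-\big(e_{(v,y)}^*\big)^{-1}\big(G_1'(v),G'(y)\big)\in Z^*=L^2(H)\times V^*\times P.$$

This is a $C^1$ function of $u$. Evaluating its defining equation at $(0,\eta)$ and at $(z,0)$ gives (4.6). The chain rule gives
$$j'(u)h=\beta\int_\Sigma uh+\langle(w,w_0,p),e_uh\rangle=\int_\Sigma(\beta u+\kappa\partial_np)h.$$

Strong solutions with $u\le\psi$ are admissible for (P), so $u^*$ is a local minimizer of $j$ on $\{u\le\psi\}$. Hence $j'(u^*)(u-u^*)\ge0$ for all $u\le\psi$. This is equivalent to (4.7) and to the stated properties of $\lambda^*$. ∎

## 5. The PDAS strategy and its local convergence.

As in [15], the multiplier is an $L^2$-function, so active sets can be defined pointwise. Since the state system is nonlinear, we perform one Newton step for each active set. We identify $j''(u)$ with a symmetric operator on $L^2(\Sigma)$.

**PDAS ALGORITHM.**

(i) Choose $u_1\in L^2(\Sigma)$ and set $k=1$.

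(ii) Compute the state and the adjoint state for $u_k$. Set $\mathcal A_k=\{\kappa\partial_np(u_k)+\beta\psi<0\}$ and $\mathcal I_k=\Sigma\setminus\mathcal A_k$.

(iii) Determine $u_{k+1}$ from
$$u_{k+1}=\psi\ \text{ on }\mathcal A_k,\qquad j'(u_k)+j''(u_k)(u_{k+1}-u_k)=0\ \text{ on }\mathcal I_k.$$

(iv) Increase $k$ and return to (ii).

**THEOREM 5.1.** *Assume* (H), *and suppose that for some $\alpha>0$*

$$(j''(u^*)h,h)_{L^2(\Sigma)}\ge\alpha\|h\|^2_{L^2(\Sigma)}\quad\text{whenever }h=0\text{ on }\{\lambda^*>0\}.\tag{5.1}$$

*If $\|u_1-u^*\|_{L^2(\Sigma)}$ is sufficiently small, then the algorithm is well defined and $u_k\to u^*$ superlinearly in $L^2(\Sigma)$.*

*Proof.* We follow the semismooth Newton argument of [11, 15]. In this proof, unmarked norms and inner products are those of $L^2(\Sigma)$.

Put $a(u)=\kappa\partial_np(u)+\beta\psi$, $a^*=a(u^*)$, and $\mathcal I(u)=\{a(u)\ge0\}$. By Theorem 4.5 and (4.5), the map $u\mapsto a(u)-a^*$ is $C^1$ with values in $L^{8/3}(\Sigma)$. Define

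$$\mathcal F(u)=\beta(u-\psi)+\max(0,a(u)),\qquad\mathcal D(u)h=\beta h+\chi_{\mathcal I(u)}a'(u)h.$$

By (4.7), $\mathcal F(u^*)=0$ and $\lambda^*=\max(0,-a^*)$. Step (iii) reads $\mathcal D(u_k)(u_{k+1}-u_k)=-\mathcal F(u_k)$.

Let $\mathcal N(u)=\{0<|a^*|\le|a(u)-a^*|\}$. For every $\varepsilon>0$,

$$|\mathcal N(u)|\le|\{0<|a^*|\le\varepsilon\}|+\varepsilon^{-2}\|a(u)-a^*\|^2.$$

Hence $|\mathcal N(u)|\to0$ as $u\to u^*$. Pointwise we have

$$\big|\max(0,a(u))-\max(0,a^*)-\chi_{\mathcal I(u)}(a(u)-a^*)\big|\le\chi_{\mathcal N(u)}|a(u)-a^*|.$$

By Hölder's inequality the norm of the right-hand side is at most $C|\mathcal N(u)|^{1/8}\|u-u^*\|$. Since $a$ is $C^1$, we conclude that

$$\|\mathcal F(u)-\mathcal F(u^*)-\mathcal D(u)(u-u^*)\|=o(\|u-u^*\|).\tag{5.2}$$

Next let $h$ vanish outside $\mathcal I(u)$. Write $h=h_1+h_2$ with $h_2=h\chi_{\{\lambda^*>0\}}$. Then $h_2$ vanishes outside $\mathcal N(u)$. Using $j''=\beta I+a'$, the symmetry of $a'(u^*)$, and (5.1), we obtain

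$$
\begin{aligned}
(j''(u^*)h,h)&\ge\alpha\|h_1\|^2+\beta\|h_2\|^2+(a'(u^*)(2h_1+h_2),h_2)\\
&\ge\big(\min(\alpha,\beta)-C|\mathcal N(u)|^{1/8}\big)\|h\|^2.
\end{aligned}
$$

By continuity, $j''(u)$ is therefore coercive on $L^2(\mathcal I(u))$, uniformly for $u$ near $u^*$.

With respect to the splitting $L^2(\Sigma\setminus\mathcal I(u))\oplus L^2(\mathcal I(u))$, the operator $\mathcal D(u)$ is block triangular. Its diagonal blocks are $\beta I$ and the restriction of $\chi_{\mathcal I(u)}j''(u)$. Hence $\mathcal D(u)^{-1}$ exists and is uniformly bounded near $u^*$. Finally,

$$u_{k+1}-u^*=-\mathcal D(u_k)^{-1}\big(\mathcal F(u_k)-\mathcal F(u^*)-\mathcal D(u_k)(u_k-u^*)\big).$$

By (5.2) the iterates stay in a small ball about $u^*$ and converge superlinearly. ∎
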